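# Feature Selection without the Loss: Minimax Rates beyond Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter selects features before the loss is known, and conditional mutual information (CMI) bounds the error that this may cause. We ask how many features a filter must keep to compete, under every bounded loss, with the $k$ features that are best for that loss. For $m$ classes, we prove that a random set of at most $nk$ features attains regret $O(\min\{1,\sqrt{\log(1+m/n)/n}\})$, whatever the number of features and their dependence. This is optimal up to an absolute constant whenever $m\ge\log n$. In particular, $O(k\sqrt m/\delta)$ features give regret $\delta$, whereas the CMI bound asks for order $k\log m/\delta^2$. Selection by CMI can indeed need order $\delta^{-2}$ features with two classes and $k=1$, where the optimal order is $\delta^{-1/2}$. For regression with Lipschitz losses, the optimal regret is $1/n$ up to a factor of order $\sqrt{\log n}$.

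## I. Introduction

Features are often chosen once and then used for many decisions. The same panel of medical tests may serve for diagnosis, for triage and for the choice of a treatment, each with its own costs. A wrapper can tailor the panel to one of these tasks. A filter sees only the joint distribution of the features and the target, so its output has to serve them all.

Beraha et al. [1] gave filters a guarantee in terms of the *ideal* error, that of a predictor with unlimited capacity. They bounded the ideal error added by discarding features through the CMI of those features, and turned the bound into a stopping condition. Their classification bound extends to all bounded losses [2]. It does not say how many features survive. No such statement is possible if the comparison is with the full feature set: when the target is a parity, every feature is needed.

In this paper, we compare the filter with a selector that knows the loss and has a budget of $k$ features. *How many more features must the filter keep because it does not know the loss, and is CMI the right way to choose them?* Let $\Delta_k(m,n)$ be the minimax excess ideal error of a randomized filter that keeps $nk$ features in a problem with $m$ classes. After the definitions of Section II, we prove in Section III that

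$$c\,n^{-C/m}\rho(m,n)\le\Delta_k(m,n)\le C\rho(m,n),\qquad \rho(m,n):=\min\Big\{1,\sqrt{\frac{\log(1+m/n)}{n}}\Big\},\tag{1}$$

with absolute constants $c,C>0$. The two sides match when $m\ge\log n$. We also settle the case $m=2$. For small excess error $\delta$, the resulting numbers of features have the following orders.

| Classes | Necessary and sufficient | Given by the CMI bound |
|---|---|---|
| $m=2$ | $k/\sqrt\delta$ | $k/\delta^{2}$ |
| $\log(1/\delta)\le m\le\delta^{-2}$ | $k\sqrt m/\delta$ | $k\log m/\delta^{2}$ |
| $m\ge\delta^{-2}$ | $k\log(1+m\delta^2)/\delta^{2}$ | $k\log m/\delta^{2}$ |

The upper bound comes from a martingale inequality (Section III-A), which shows that a typical member of any large family of features can be simulated from the others (Section III-B). We then prove the lower bounds (Section III-C) and treat regression (Section III-D). Section IV shows that selection by CMI misses the optimal rate and gives a stopping condition based on Le Cam's deficiency. Section V discusses earlier work.

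## II. Preliminaries

Let $X=(X_1,\dots,X_d)$ be real features with an arbitrary joint distribution. Except in Section III-D, the target $Y$ takes at most $m\ge2$ values. All statements concern the population distribution.

### A. Notation

We write $[d]=\{1,\dots,d\}$, and $X_S$ for the features indexed by $S\subseteq[d]$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. For a random vector $W$, the posterior $p_W=\mathbb P(Y=\cdot\mid W)$ is a point of the probability simplex in $\mathbb R^m$.

The *square function* of a real martingale $(Z_t)_{t=0}^r$ is $s=(\sum_{t<r}(Z_{t+1}-Z_t)^2)^{1/2}$. Burkholder's weak-type inequality [3] states that

$$\lambda\,\mathbb P(s\ge\lambda)\le3\,\mathbb E|Z_r-Z_0|\qquad(\lambda\ge0).\tag{2}$$

### B. Deficiency and Regret

A *loss* is a function $\ell(a,y)\in[0,1]$, where $a$ ranges over an arbitrary finite set of actions. The ideal error of $W$ is

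$$R_\ell(W)=\inf_g\mathbb E\,\ell(g(W),Y)=\mathbb E\min_a\langle\ell(a,\cdot),p_W\rangle .$$

It cannot increase when more variables are observed. The *deficiency* of $W$ with respect to $W'$ is

$$D(W,W')=\sup_\ell\,[R_\ell(W)-R_\ell(W')]\in[0,1].$$

We abbreviate $R_\ell(S)=R_\ell(X_S)$ and $D(S,T)=D(X_S,X_T)$. For finitely valued variables, $D(W,W')$ is the least total variation distance between the laws of $(Y,W')$ and $(Y,\widehat W)$, where $\widehat W$ is a randomized function of $W$. It is therefore the value of a linear program [4], [5].

The CMI bound for general losses [2, Corollary 1] gives

$$D(S,T)\le D(S,S\cup T)\le\sqrt{I(Y;X_T\mid X_S)/2}.\tag{3}$$

A filter outputs a random set $\mathbf S$, independent of $(X,Y)$. Its *regret* is

$$\mathrm{Reg}_k(\mathbf S)=\sup_\ell\Big[\mathbb E\,R_\ell(\mathbf S)-\min_{|T|\le k}R_\ell(T)\Big]\le\max_{|T|\le k}\mathbb E\,D(\mathbf S,T).$$

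Finally, $\Delta_k(m,n)$ is the supremum, over $d$ and the distribution of $(X,Y)$, of the least regret attainable with $|\mathbf S|\le nk$.

## III. Feature Selection without the Loss

Reveal features one at a time, so that the posterior follows a martingale. Inequality (3) charges each feature the whole length of its step. We charge it only for the part of the step that the later motion of the posterior cannot reproduce.

### A. Bounding the Steps of the Posterior

Let $(p_t)_{t=0}^r$, $r\ge1$, be a martingale in the simplex of $\mathbb R^m$. It is defined on a finite probability space, with a filtration $(\mathcal F_t)$ in which $\mathcal F_0$ is trivial. Write $\mathbb E_t,\mathbb P_t$ for conditioning on $\mathcal F_t$, and let $s_y$ be the square function of coordinate $y$. Put

$$\xi_t=p_{t+1}-p_t,\qquad V_t=\sum_{t\le j<r}\xi_j\xi_j^{\top}.$$

For a fixed $u\in\mathbb R^m$, let $q_t(u)$ be the largest $\lambda\ge0$ with $\mathbb P_t(u^\top V_tu\ge\lambda^2)\ge\frac12$. This is a conditional median of the remaining motion in direction $u$. The *overshoot* of step $t$ is

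$$e_t=\sup_{\|u\|_\infty\le1}\Big[\langle u,\xi_t\rangle-\frac{q_t(u)}{48}\Big]\in[0,2].$$

Let $M(\varepsilon)=\mathbb E\,\#\{t<r:e_t>\varepsilon\}$.

**Lemma 1.** *Let $\Lambda$ be a random diagonal matrix with positive diagonal entries and $\operatorname{tr}\Lambda\le\varepsilon^2$. It may depend on the whole path. Then*

$$M(\varepsilon)\le C\,\mathbb E\sum_y\log\big(1+s_y^2/\Lambda_{yy}\big).$$

*Proof.* For $A\succeq0$, let $G(A)=\log\det(\Lambda+A)-\log\det\Lambda\ge0$. On each atom of $\mathcal F_t$, define

$$\Psi_t=\min_{A\succeq0}\ \mathbb E_t\big[G(A+V_t)-\tfrac18G(A)\big].$$

The objective is at least $\frac78\mathbb E_tG(A)$, which tends to infinity with $\|A\|$, so an $\mathcal F_t$-measurable minimizer $A_t$ exists. We have $\Psi_r=0$ and $\Psi_0\le\mathbb E\,G(V_0)$.

Let $\kappa_t=(\xi_t^\top(\Lambda+A_t)^{-1}\xi_t)^{1/2}$. Use $A_t+\xi_t\xi_t^\top$ as a candidate at time $t+1$. Since $V_t=\xi_t\xi_t^\top+V_{t+1}$, the matrix determinant lemma gives

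$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\tfrac18\mathbb E_t\log(1+\kappa_t^2).$$

Summing over $t$ and applying Hadamard's inequality,

$$\mathbb E\sum_t\log(1+\kappa_t^2)\le8\,\mathbb E\,G(V_0)\le8\,\mathbb E\sum_y\log(1+s_y^2/\Lambda_{yy}).\tag{4}$$

Next we claim that, for $\|u\|_\infty\le1$,

$$u^\top(\Lambda+A_t)u\le\max\{2\varepsilon^2,q_t(u)^2\}.\tag{5}$$

Fix an atom of $\mathcal F_t$ and let $\alpha=u^\top A_tu$. As $u^\top\Lambda u\le\varepsilon^2$, we may assume $\alpha\ge\varepsilon^2$. The vector $b=A_tu/\sqrt\alpha$ satisfies $bb^\top\preceq A_t$, so $A_t-xbb^\top$ is feasible for $x\in[0,1]$. The derivative of the objective at $x=0$ is nonnegative, which means

$$\mathbb E_t\,b^\top(\Lambda+A_t+V_t)^{-1}b\le\tfrac18\,\mathbb E_t\,b^\top(\Lambda+A_t)^{-1}b\le\tfrac18 .$$

By Cauchy–Schwarz,

$$b^\top(\Lambda+A_t+V_t)^{-1}b\ge\frac{\langle b,u\rangle^2}{u^\top(\Lambda+A_t+V_t)u}\ge\frac{\alpha}{2\alpha+u^\top V_tu}.$$

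The last ratio exceeds $\frac14$ when $u^\top V_tu<2\alpha$, so this event has conditional probability at most $\frac12$. Hence $q_t(u)^2\ge2\alpha\ge u^\top(\Lambda+A_t)u$, which proves (5).

By Cauchy–Schwarz and (5), $\langle u,\xi_t\rangle\le\kappa_t\max\{\sqrt2\,\varepsilon,q_t(u)\}$. Thus $e_t>\varepsilon$ forces $\kappa_t>1/48$, and (4) completes the proof. ∎

To choose $\Lambda$, we need a local form of the weak-type inequality. Let $f_\lambda(x)=\lambda x/(\lambda+x)$. This function is concave on $[0,\infty)$, and $0\le f_\lambda(x)\le x$.

**Lemma 2.** *Let $(Z_t)_{t=0}^r$ be a nonnegative martingale with constant $Z_0$ and square function $s$. For $\lambda>0$ with $\lambda\ge Z_0$,*

$$\mathbb P(s>\lambda)\le\frac{39}{\lambda}\big(f_\lambda(Z_0)-\mathbb Ef_\lambda(Z_r)\big).\tag{6}$$

*Moreover, for every $\tau>0$,*

$$\mathbb E\,s^{3/4}\le CZ_0^{3/4},\qquad\mathbb E\big[\log(1+7s^2/\tau^2)\,\mathbf 1_{s>\tau}\big]\le CZ_0/\tau.\tag{7}$$

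*Proof.* Put $\Phi=f_\lambda(Z_0)-\mathbb Ef_\lambda(Z_r)$ and

$$B(x,z)=f_\lambda(x)+f_\lambda'(x)(z-x)-f_\lambda(z)=\frac{\lambda^2(z-x)^2}{(\lambda+x)^2(\lambda+z)}.$$

Then $\Phi=\mathbb E\sum_tB(Z_t,Z_{t+1})$. On $\{\max_tZ_t\le2\lambda\}$ this sum is at least $s^2/(27\lambda)$. Therefore $\mathbb P(s>\lambda,\ \max_tZ_t\le2\lambda)\le27\Phi/\lambda$.

Let $\sigma$ be the first time that $Z_t>2\lambda$, or $r$ if there is none. By concavity and optional stopping, $\Phi\ge\mathbb EB(Z_0,Z_\sigma)$. Also $B(x,z)\ge\lambda/12$ for $x\le\lambda$ and $z\ge2\lambda$. Hence $\mathbb P(\max_tZ_t>2\lambda)\le12\Phi/\lambda$, and (6) follows.

In particular, $\mathbb P(s>\lambda)\le\min\{1,39Z_0/\lambda\}$ for all $\lambda>0$. Integrating this tail gives (7). ∎

**Lemma 3.** *We have*

$$\sum_{t<r}\mathbb Ee_t=\int_0^2M(\varepsilon)\,d\varepsilon\le C\sqrt{r\log(1+m/r)}.$$

*Proof. Small overshoots.* For positive weights $w_y$ with sum at most one, take $\Lambda_{yy}=\varepsilon^2w_y$. Since $\log(1+x^2)\le Cx^{3/4}$, Lemma 1 and (7) give

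$$M(\varepsilon)\le C\varepsilon^{-3/4}\sum_yp_0(y)^{3/4}w_y^{-3/8}.\tag{8}$$

With $w_y=1/m$ this is at most $Cm^{5/8}\varepsilon^{-3/4}$. Hence

$$\int_0^{1/\sqrt m}M(\varepsilon)\,d\varepsilon\le C\sqrt m.\tag{9}$$

*Large overshoots.* We show that

$$M(\varepsilon)\le C\varepsilon^{-2}\log(em\varepsilon^2)\qquad(\varepsilon\ge1/\sqrt m).\tag{10}$$

Set $\tau=\varepsilon^2$ and cut time into consecutive phases. In this part of the proof, $s_y$ is the square function accumulated since the start of the current phase. A phase ends as soon as $H:=\sum_y\min\{s_y,\tau\}$ exceeds $4$, or at time $r$. One step increases $H$ by at most $\|\xi_t\|_1\le2$, so $H\le6$ at the end of every phase.

Consider a phase with endpoints $\sigma<\sigma'$, which are stopping times, and condition on an atom of $\mathcal F_\sigma$. Apply Lemma 1 to the martingale started at $\sigma$ and stopped at $\sigma'$. Using the values of $s_y$ at the end of the phase, take

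$$\Lambda_{yy}=\frac\tau7\Big(\min\{s_y,\tau\}+\frac1m\Big),\qquad\text{so that }\operatorname{tr}\Lambda\le\tau.$$

The classes with $s_y\le\tau$ contribute at most $7H/\tau\le42/\tau$ to the sum in Lemma 1. By (7), the others contribute at most $C\sum_yp_\sigma(y)/\tau=C/\tau$ in expectation. Stopping can only decrease $V_t$ and $q_t$, so it can only increase the overshoots within the phase. Thus the phase contains, in conditional expectation, at most $C/\tau$ steps with $e_t>\varepsilon$.

It remains to bound the number $Q$ of phases. Put $F_\lambda(p)=\sum_yf_\lambda(p(y))\in[0,1]$. Write $\mathbb E_\sigma\min\{s_y,\tau\}=\int_0^\tau\mathbb P_\sigma(s_y>\lambda)\,d\lambda$. Bound the integrand by $1$ below $\max\{p_\sigma(y),1/m\}$, and by (6) above that point. The right side of (6) is nonnegative for every $\lambda>0$, so the final value of $H$ satisfies

$$\mathbb E_\sigma H\le2+39\int_{1/m}^{\tau}\mathbb E_\sigma\big[F_\lambda(p_\sigma)-F_\lambda(p_{\sigma'})\big]\frac{d\lambda}\lambda .$$

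The differences telescope over the phases, and every phase but the last has $H>4$. Hence

$$4(\mathbb EQ-1)\le2\,\mathbb EQ+39\log(m\tau).$$

This gives $\mathbb EQ\le2+20\log(m\tau)$ and proves (10).

*Integration.* For $\varepsilon_0\ge1/\sqrt m$, (10) yields

$$\int_{\varepsilon_0}^\infty M(\varepsilon)\,d\varepsilon\le C\log(em\varepsilon_0^2)/\varepsilon_0 .$$

If $r\ge m$, take $\varepsilon_0=1/\sqrt m$ and add (9). The total is at most $C\sqrt m$, and $r\log(1+m/r)\ge m\log2$. If $r<m$, let $L=\log(em/r)$ and $\varepsilon_0=\sqrt{L/r}$, and use $M\le r$ below $\varepsilon_0$. The total is at most $C\sqrt{rL}$, and $L\le C\log(1+m/r)$. ∎

### B. Bounding the Classification Regret

The next lemma turns overshoots into differences of ideal errors.

**Lemma 4.** *Let $\xi,\eta$ be finitely valued random vectors with mean zero. Let $\phi:\mathbb R^m\to\mathbb R$ be convex and $1$-Lipschitz for $\|\cdot\|_1$. Then*

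$$\mathbb E\phi(\xi)-\mathbb E\phi(\eta)\le2\,\mathbb E\,\omega(\xi),\qquad\omega(x):=\sup_{\|u\|_\infty\le1}\Big[\langle u,x\rangle-\tfrac14\mathbb E|\langle u,\eta\rangle|\Big].$$

*Proof.* The compact convex set $\mathcal Z=\{\mathbb E[w(\eta)\eta]:|w|\le\frac14\}$ has support function $\frac14\mathbb E|\langle u,\eta\rangle|$. By duality, $\omega(x)$ is the $\ell_1$ distance from $x$ to $\mathcal Z$. Let $v$ be a point of $\mathcal Z$ nearest to $\xi$, and let $(\xi',v')$ be an independent copy of $(\xi,v)$. By Jensen's inequality and the Lipschitz property,

$$\mathbb E\phi(\xi)\le\mathbb E\phi(\xi-\xi')\le\mathbb E\phi(v-v')+2\,\mathbb E\,\omega(\xi).$$

Each value $z$ of $v-v'$ equals $\mathbb E[w\eta]$ for some $|w|\le\frac12$. Since $\mathbb E\eta=0$, we may subtract $\mathbb Ew$ from $w$, obtaining $|w|\le1$ and $\mathbb Ew=0$. Under the probability densities $1\pm w$, the mean of $\eta$ is $\pm z$. Jensen's inequality then gives $\phi(z)+\phi(-z)\le2\,\mathbb E\phi(\eta)$. As $v-v'$ is symmetric, $\mathbb E\phi(v-v')\le\mathbb E\phi(\eta)$. ∎

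**Theorem 1.** *There is an absolute constant $C_1$ such that any random vectors $W_1,\dots,W_N$, jointly distributed with $Y$, satisfy*

$$\frac1N\sum_{i=1}^ND(W_{-i},W_i)\le C_1\,\rho(m,N),\qquad W_{-i}:=(W_j)_{j\ne i}.$$

*Proof.* The claim is trivial for $N\le3$, so let $N\ge4$. It suffices to fix losses $\ell_1,\dots,\ell_N$ and bound the average of $R_{\ell_i}(W_{-i})-R_{\ell_i}(W_i)$. By martingale convergence, these errors are limits of the errors of increasingly fine finite quantizations. We may therefore assume that the $W_i$ are finitely valued.

Let $r=\lfloor N/4\rfloor$, and let $\pi$ be an independent uniform permutation of $[N]$. For $t\le r$, let $\mathcal F_t$ be generated by $(\pi_j,W_{\pi_j})_{j\le t}$, and let $p_t=\mathbb P(Y=\cdot\mid\mathcal F_t)$.

Fix $t<r$, an atom of $\mathcal F_t$, and an index $i\notin\{\pi_1,\dots,\pi_t\}$. On this atom, $\eta=p_{W_{-i}}-p_t$ has mean zero. We claim that

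$$\mathbb E_t|\langle u,\eta\rangle|\ge q_t(u)/12\qquad\text{for every }u.\tag{11}$$

The event $\{u^\top V_tu\ge q_t(u)^2\}$ has conditional probability at least $\frac12$. The continuation $(\pi_{t+1},\dots,\pi_r)$ contains $i$ with probability $(r-t)/(N-t)\le\frac14$. So there is a fixed continuation that avoids $i$, given which the event has probability at least $\frac14$.

Conditioning on this continuation does not change the law of $(Y,W_1,\dots,W_N)$ on the atom. The process $(p_j)_{j\ge t}$ remains a martingale, and $p_r-p_t$ is a conditional expectation of $\eta$. Inequality (2) and Jensen's inequality now give (11).

Given the atom and $\pi_{t+1}=i$, the step $\xi_t$ also has mean zero. Apply Lemma 4 to this step and to $\eta$, with

$$\phi(x)=-\min_a\langle\ell_i(a,\cdot),p_t+x\rangle .$$

By (11), $\omega(\xi_t)\le e_t$. Averaging over the values of $W_{\pi_1},\dots,W_{\pi_t}$ gives

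$$R_{\ell_i}(W_{-i})-R_{\ell_i}(W_{\pi_1},\dots,W_{\pi_t},W_i)\le2\,\mathbb E[e_t\mid\pi_1,\dots,\pi_t,\ \pi_{t+1}=i].$$

The subtracted error is at most $R_{\ell_i}(W_i)$. Averaging over $\pi$ and $t$, we obtain

$$\frac1N\sum_i\big[R_{\ell_i}(W_{-i})-R_{\ell_i}(W_i)\big]\le\frac2r\sum_{t<r}\mathbb Ee_t.\tag{12}$$

The left side is also at most $1$. Lemma 3 and $N/8\le r\le N$ complete the proof. ∎

Since $\rho(m,N)\le\sqrt m/N$, the $N$ deficiencies in Theorem 1 sum to $O(\sqrt m)$, however large $N$ is. A minimax argument converts this into a filter.

**Theorem 2.** *For every distribution and all $k,n\ge1$, there is a random set $\mathbf S$ with $|\mathbf S|\le nk$ and*

$$\max_{|T|\le k}\mathbb E\,D(\mathbf S,T)\le C_1\rho(m,n).$$

*In particular, $\Delta_k(m,n)\le C_1\rho(m,n)$.*

*Proof.* Draw $T_0,\dots,T_n$ independently from any distribution on sets of size at most $k$. Theorem 1, applied to $X_{T_0},\dots,X_{T_n}$, and exchangeability give

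$$\mathbb E\,D(T_1\cup\dots\cup T_n,\,T_0)\le C_1\rho(m,n+1)\le C_1\rho(m,n).\tag{13}$$

Consider the finite zero-sum game with payoff $D(S,T)$, where $|S|\le nk$ and $|T|\le k$. By (13), every mixed strategy for $T$ has a reply with payoff at most $C_1\rho(m,n)$. The minimax theorem gives the result. ∎

### C. Lower Bounds

Call a problem with $d\ge2n$ finitely valued features *$\theta$-separated* if, for each $i$, some loss $\ell_i$ satisfies

$$R_{\ell_i}(S)\ge R_{\ell_i}(\{i\})+\theta\,\mathbf 1_{i\notin S}\qquad\text{for all }S.$$

If such a problem exists with at most $m$ classes, then

$$\Delta_k(m,n)\ge\theta/2\qquad\text{for every }k.\tag{14}$$

For $k=1$, this holds because some $i$ is omitted with probability at least $\frac12$. For larger $k$, identify the values of each feature with elements of a finite cyclic group. Replace the feature by $k$ uniformly random shares that sum to it, using fresh randomness for each feature. Incomplete groups of shares are independent noise, and $nk$ shares complete at most $n$ groups, so the same argument applies.

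We start with two classes, where the rate can be found directly.

**Theorem 3.** *For all $k,n\ge1$, $\ \frac1{32n^2}\le\Delta_k(2,n)\le\frac2{n^2}$. The upper bound holds with a deterministic set.*

*Proof.* Take $Y\in\{0,1\}$. For the lower bound, let $d=2n$, let $J$ be uniform on $[d]$, and let $Z$ be an independent uniform sign. Set

$$\mathbb P(Y=1\mid J,Z)=\frac{2J-1+Z}{2d},\qquad X_j=(J,Z\mathbf 1_{J=j}).$$

Task $j$ has two actions, with payoffs $0$ and $Y-\frac{2j-1}{2d}$. The negated payoff is a loss up to an additive constant. Once $J$ is known, $Z$ helps only when $J=j$, and it raises the optimal expected payoff by $\frac1d\cdot\frac12\cdot\frac1{2d}$. The problem is thus $1/(4d^2)$-separated, and (14) applies.

For the upper bound, let $U_S(x)=\mathbb E(\mathbb P(Y=1\mid X_S)-x)_+$. For any loss, the negated conditional ideal error is a convex function of $p\in[0,1]$ with slopes in $[-1,1]$. It therefore equals an affine function plus $\int(p-x)_+\,\mu(dx)$, where $\mu$ is a positive measure on $[0,1]$ of mass at most $2$. Hence $D(S,T)\le2\sup_x(U_T(x)-U_S(x))_+$.

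The envelope $U=\max_{|T|\le k}U_T$ is convex, with right derivative $U'\in[-1,0]$. For $0\le j<n$, let $x_j$ be the least $x\in[0,1]$ with $x+U'(x)\ge-1+2j/n$. Choose $T_j$ so that $U_{T_j}$ has the same value and right derivative as $U$ at $x_j$. With $S=\bigcup_jT_j$, we have $U_S\ge U_{T_j}$, so $U_S$ lies above the right tangent to $U$ at each $x_j$.

Given $x$, take the largest $j$ with $x_j\le x$. Then

$$U(x)-U_S(x)\le(x-x_j)\big(U'(x)-U'(x_j)\big)\le n^{-2},$$

because the two nonnegative factors sum to at most $2/n$. ∎

For many classes we use a known fact on polytopes spanned by sign vectors [6], [7]. We include a short proof of the form we need.

**Lemma 5.** *There is an absolute constant $C_0\ge2$ such that, for integers $h\ge1$ and $m'\ge C_0h$, some set of at most $m'$ vectors of $\{\pm1\}^h$ has a convex hull containing $[-\beta_0,\beta_0]^h$, where*

$$1\ge\beta_0\ge c\min\big\{1,\sqrt{\log(m'/h)/h}\big\}.$$

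*Proof.* For an integer $1\le b\le h$, split the coordinates into $b$ blocks of size at most $2h/b$. Fix $u\in\mathbb R^h$ and let $z$ be uniform on $\{\pm1\}^h$. On each block $I$, symmetry and the Paley–Zygmund inequality give $\mathbb P(\langle z_I,u_I\rangle\ge\frac12\|u_I\|_2)\ge3/32$. The blocks are independent, so

$$\mathbb P\big(\langle z,u\rangle\ge\beta_0\|u\|_1\big)\ge11^{-b},\qquad\beta_0:=\sqrt{b/(8h)}.$$

The $\varepsilon$-net theorem [8] states that, for a distribution on $\mathbb R^h$ and $\varepsilon\le\frac12$, some set of at most $C(h/\varepsilon)\log(1/\varepsilon)$ points of its support meets every half-space of probability at least $\varepsilon$. For large $C_0$, at most $C_0^bh$ sign vectors therefore meet all the half-spaces above. By separation, their convex hull contains $[-\beta_0,\beta_0]^h$. Take $b=\min\{h,\lfloor\log(m'/h)/\log C_0\rfloor\}$. ∎

**Theorem 4.** *For all $m\ge2$ and $k,n\ge1$, $\ \Delta_k(m,n)\ge c\,n^{-C/m}\rho(m,n)$.*

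*Proof.* For $m$ below any fixed constant $m_0$, the claim follows from Theorem 3 and $\rho(m,n)\le\sqrt m/n$, with $C\ge m_0$. For larger $m$, put

$$m'=\lfloor m/2\rfloor,\quad g=\lfloor m/6\rfloor,\quad h=\min\{2n,\lfloor m'/C_0\rfloor\},\quad K=\lceil2n/h\rceil .$$

We build $K$ subpopulations with $h$ useful features each. Some classes carry the signal, and the others let a loss single out one subpopulation.

In the torus $(\mathbb R/2\pi\mathbb Z)^g$, a ball of radius $\sqrt g\,K^{-1/g}$ has volume at most $(2\pi e)^{g/2}/K\le(2\pi)^g/K$. A maximal separated set therefore contains points $\alpha_1,\dots,\alpha_K$ at mutual distance at least this radius. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, for $j\ne j'$ we have

$$\Gamma(j,j'):=\frac1g\sum_{l=1}^g\big(1-\cos(\alpha_{jl}-\alpha_{j'l})\big)\ge\gamma:=\frac2{\pi^2}K^{-2/g}.$$

Let $J\in[K]$ and $Z\in\{\pm1\}^h$ be independent and uniform. The $Kh\ge2n$ features are $X_{j,i}=(J,Z_i\mathbf 1_{J=j})$. Let $\beta=\gamma\beta_0$, with $\beta_0$ from Lemma 5. Given $(J,Z)$, a fair coin decides the type of $Y$.

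- A *signal class* is one of the sign vectors of Lemma 5. It is drawn from a distribution with mean $\beta Z$, which exists because $\beta\le\beta_0$.
- A *tag class* is a pair $(l,v)\in[g]\times\{0,1,2\}$. It is drawn with probability $\frac1{3g}(1+\cos(\alpha_{Jl}-2\pi v/3))$.

There are at most $m'+3g\le m$ classes.

Task $(j,i)$ has the actions $0,+1,-1$. Action $0$ pays nothing. Action $a=\pm1$ pays $az_i$ on the signal class $z$, and $2\cos(\alpha_{jl}-2\pi v/3)-1$ on the tag class $(l,v)$. Summing over $v$, its expected payoff given $(J,Z)$ is

$$\tfrac12\big(a\beta Z_i-\Gamma(j,J)\big).$$

If $J\ne j$, action $0$ is optimal whatever else is observed, because $\beta\le\gamma$. If $J=j$, the optimal payoff is $\beta/2$ when $X_{j,i}$ is observed and $0$ otherwise. Payoffs lie in $[-3,1]$, so the losses $(1-\text{payoff})/4$ make the problem $\beta/(8K)$-separated. By (14),

$$\Delta_k(m,n)\ge\frac{\gamma\beta_0}{16K}.$$

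Since $K\le2n$ and $g\ge m/12$, we have $\gamma\ge c\,n^{-24/m}$. If $h=2n$, then $K=1$ and $1+m/n\le(m'/h)^4$, so $\beta_0\ge c\rho(m,n)$. Otherwise $cm\le h<2n$ and $K\le4n/h$, so $\beta_0/K\ge c\sqrt m/n\ge c\rho(m,n)$. ∎

Theorems 2 and 4 together prove (1).

### D. Bounding the Regression Regret

Now let $Y\in[0,1]$, and allow all real losses with finitely many actions that are $1$-Lipschitz in $y$. Up to scaling and discretization of the predictions, these include the squared, absolute and quantile losses. Let $\Delta_k^{\mathrm{Lip}}(n)$ be the corresponding minimax regret.

**Theorem 5.** *For all $k,n\ge1$,*

$$\frac{c}{n\sqrt{\log(2n)}}\le\Delta^{\mathrm{Lip}}_k(n)\le\frac Cn .$$

*Proof.* For the lower bound, take $m=\lceil\log_2n\rceil+2$ in Theorem 4. Place the classes at the points $i/m$, divide the losses by $m$, and extend them to $1$-Lipschitz functions on $[0,1]$. The regret is at least $c\sqrt m/(mn)$.

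For the upper bound, shift $\ell$ so that $\min_a\ell(a,\frac12)=0$. Actions with $\ell(a,\frac12)>1$ are dominated and can be deleted. Let $Y_j$ be the center of the dyadic interval of length $2^{-j}$ that contains $Y$. Fix a depth $L$, and draw $J$ independently with $\mathbb P(J=j)=2^{-j}$ for $1\le j\le L$ and $\mathbb P(J=0)=2^{-L}$. Consider the finite target $\widetilde Y=(J,Y_J)$ with

$$\tilde\ell(a,\widetilde Y)=\ell(a,\tfrac12)+2^J\big(\ell(a,Y_J)-\ell(a,Y_{J-1})\big)\in[-\tfrac12,\tfrac32],$$

where the second term is omitted if $J=0$. Its average over $J$ is $\ell(a,Y_L)$. Hence the ideal errors of the two problems differ by at most $2^{-L-1}$.

In (8), give weight $2^{-j}/(2j^2)$ to each of the $2^j$ classes with $J=j\ge1$, and weight $1/6$ to the class with $J=0$. The weights sum to less than one. The classes of level $j$ have total probability $2^{-j}$, so by concavity

$$\sum_yp_0(y)^{3/4}w_y^{-3/8}\le6^{3/8}+\sum_{j\ge1}2^{-j/8}(2j^2)^{3/8}\le C.$$

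Thus $\sum_t\mathbb Ee_t\le C$, uniformly in $L$. Apply (12) to the losses $(\tilde\ell+\frac12)/2$ and let $L\to\infty$. This gives Theorem 1 for Lipschitz losses with the bound $C/N$. The proof of Theorem 2 then applies unchanged. ∎

## IV. Algorithms

We first examine selection by CMI. For $k=1$, the following is the forward procedure of [1], [9], run for a fixed number of steps.

**Algorithm 1 (Forward Selection by CMI).** Given $k$ and $n$:

- Start with $S=\emptyset$.
- At each step, add a set $T$ with $|T|\le k$ that maximizes $I(Y;X_T\mid X_S)$.
- Stop after $n$ steps.

**Theorem 6.** *Algorithm 1 has regret at most $\sqrt{\log m/(2n)}$. Conversely, for every $n$ there is a binary problem in which one feature attains the Bayes error, while each of the following has excess zero–one error at least $1/(18\sqrt{n+1})$ whenever it keeps at most $n$ features: forward selection of single features by CMI, backward elimination by CMI, and exact maximization of $I(Y;X_S)$ over sets of a given size.*

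*Proof.* By the chain rule, the $n$ gains sum to at most $\log m$. At some step, therefore, every $T$ has gain at most $(\log m)/n$. Inequality (3) applies at that step, and later steps cannot increase any ideal error.

For the converse, let $N\in\{n,n+1\}$ be odd. Take a uniform bit $J$ and uniform signs $Z_0,\dots,Z_N$, all independent. Let $X_i=(J,Z_i)$, $\beta=1/(9\sqrt N)$, and

$$\mathbb P(Y=1\mid J,Z)=\begin{cases}\frac12+\beta Z_0,&J=0,\\[2pt]\frac14+\frac14\operatorname{sign}(Z_1+\dots+Z_N),&J=1.\end{cases}$$

For nonempty $S$, we have $I(Y;X_S)=I(Y;J)+\frac12I(Y;Z_S\mid J=0)+\frac12I(Y;Z_S\mid J=1)$.

Given $J=0$, only $Z_0$ is informative, and its information is at most $4\beta^2<1/(16N)$. Given $J=1$, consider adding $Z_i$, $i\ge1$, to any set that lacks it. The resulting change $\zeta$ in the posterior probability of $Y=1$ satisfies

$$\mathbb E[\zeta Z_i]=\frac14\binom{N-1}{(N-1)/2}2^{1-N}\ge\frac1{4\sqrt{2N}}.$$

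By Pinsker's inequality, the information gained is at least $2\,\mathbb E\zeta^2\ge1/(16N)$.

Replacing $X_0$ by any absent feature thus strictly increases $I(Y;X_S)$. So forward selection takes $X_0$ last, backward elimination drops it first, and no maximizer of size at most $N$ contains it. When $J=1$, predicting $0$ is always optimal. Hence every set without $X_0$ has error at least $3/8$, while $X_0$ alone attains the Bayes error $3/8-\beta/2$. ∎

By (1), Algorithm 1 is minimax optimal up to a constant when, for example, $m\ge n^2$. For $k=1$ and $m\ll n$ it is not. No stopping condition can repair this, since the defect lies in the order in which the features are ranked.

The filter of Theorem 2 is found by solving a finite game, and its guarantee holds in expectation for each loss. The next procedure returns one set that is certified for all losses at once. We assume $k\le d$.

**Algorithm 2 (Forward Selection by Deficiency).** Given $k$ and $\delta\in(0,1]$, let $n$ be the least positive integer with $C_1\rho(m,n)\le\delta/2$.

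- Start with $S=\emptyset$.
- In each round, form the list $\mathcal U=\{T:|T|=k,\ D(S,T)>\delta\}$. Draw $n$ members of $\mathcal U$ independently and uniformly, and add their features to $S$.
- Stop when the list is empty.

**Theorem 7.** *The output of Algorithm 2 satisfies $R_\ell(S)\le\min_{|T|\le k}R_\ell(T)+\delta$ for all losses $\ell$ simultaneously, and*

$$\mathbb E|S|\le nk\Big(3+\log_2\binom dk\Big)\le\frac{Ck\sqrt m}{\delta}\Big(1+\log\binom dk\Big).$$

*Proof.* The first claim is the stopping condition. For the second, apply (13) to the uniform distribution on the current list. By Markov's inequality, the expected fraction of the list that survives a round is at most $\frac12$. Sets never return to the list, so it is nonempty after $t$ rounds with probability at most $\min\{1,2^{-t}\binom dk\}$. Summing over $t\ge0$ bounds the expected number of rounds by $3+\log_2\binom dk$. Finally, $\rho(m,n)\le\sqrt m/n$ gives $n\le C\sqrt m/\delta$. ∎

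## V. Related Works

The starting point of this work is the link between CMI and the ideal error in [1]. Xu and Raginsky [10] and Györfi, Linder and Walk [2] bound the excess risk for general losses, and Omanwar, Alajaji and Linder [11] extend these bounds to other divergences. These results concern a given reduction of the data. Combined with the familiar pigeonhole argument on the chain rule (see, e.g., [12]), they yield the first statement of Theorem 6. That is the best bound on $\Delta_k(m,n)$ we know to follow from earlier work. Frénay, Doquire and Verleysen [13] showed that mutual information can prefer features with a larger classification error. Theorem 6 quantifies how slowly extra features make up for this.

Van Rooyen and Williamson [5] proposed deficiency as a criterion for learning features when the loss is unknown. Omnipredictors [14] pursue a similar goal with one predictor and a class of hypotheses. Hu et al. [15] select a few functions from which every member of a class can be approximately recovered, with a budget governed by a dimension of the class. Here the selected features need only reproduce what a competitor says about $Y$, and no assumption is made on the features. The envelope in Theorem 3 is the Blackwell supremum of two-state experiments, which de Oliveira, Ishii and Lin [16] use to combine sources of unknown correlation.

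Several techniques are borrowed. The log-determinant in Lemma 1 is the elliptical potential of linear bandits [17]. What we add is the minimization over $A$, which ties the ellipsoid to the conditional law of the future. Answering a mixed strategy with samples from it, as in Theorem 2, is the argument behind stable lotteries [18]. Algorithm 2 follows Clarkson's idea of sampling constraints [19]. The expression $\sqrt{r\log(1+m/r)}$ in Lemma 3 also appears in Spencer's discrepancy theorem [20], which our proof does not use.

## VI. Discussion and Conclusion

We determined, up to absolute constants, how many features a filter must keep when it does not know the loss, for two classes and for every $m\ge\log(1/\delta)$. Below $\delta^{-2}$ classes, $O(k\sqrt m/\delta)$ features suffice. The quadratic dependence on $1/\delta$ that comes with CMI is therefore a real cost of that score, and a different selection rule avoids it.

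Some gaps remain. For $3\le m\ll\log n$, the two sides of (1) differ by a factor $n^{O(1/m)}$, and the regression bounds differ by a factor of order $\sqrt{\log n}$. We do not know whether the factor $\log\binom dk$ in Theorem 7 can be removed when $m\ge3$. Finally, the results concern ideal errors under a known distribution. They do not show that the optimal sets can be computed efficiently or estimated from few samples.
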